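\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\rs}{\rho_\star}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\iO}{i\mathcal O}
\newcommand{\alg}[1]{\mathsf{#1}}

\title{Undetectable Backdoors that Survive Noise\\ in Obfuscated Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

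\begin{document}
\maketitle

\begin{abstract}
Kalavasis et al.\ showed that a neural network released under indistinguishability obfuscation can carry a backdoor that is white-box undetectable and non-replicable. Their trigger sits in the least significant bits of the input, and a little noise erases it.

For the same pipeline and under the same assumptions, we construct a backdoor that also survives input noise \emph{polynomially larger than the perturbation that activates it}. If the perturbation has size $\gamma$ per coordinate and the noise has size $\sigma\ge\gamma$, then each leaked example lets an observer forge triggers only inside one ball, whose radius per coordinate is arbitrarily close to $(\sigma^2+\gamma^2)/(2\gamma)$.

We prove that this radius is optimal, including the constant. Against any backdoor that tolerates this much noise, one leaked example and black-box queries suffice to produce, in polynomial time, a trigger outside any given ball that is smaller by a constant factor.
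\end{abstract}

\section{Introduction}

An organization that buys a trained model has to trust the vendor. Suppose that an insurer buys a classifier that screens photographs of damaged cars. A dishonest vendor can plant a backdoor and then sell a retouching service, which changes any photograph imperceptibly so that the claim is approved.

Goldwasser, Kim, Vaikuntanathan and Zamir \cite{GKVZ} formalized two properties that such a vendor wants. The backdoor should be \emph{undetectable}, so that the insurer cannot tell the model from an honest one. It should also be \emph{non-replicable}, so that a customer who has bought some retouched photographs cannot start retouching others. Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas and Zampetakis \cite{KKO} obtained both, against an auditor who sees all the weights, for every training procedure that ends with an obfuscation step.

As they point out, the insurer has a cheap answer to their attack: add noise to each photograph before classifying it. This is the idea of randomized smoothing \cite{CRK}. Both \cite{GKVZ} and \cite{KKO} suggest that an attacker could adapt to the noise. The obvious adaptation makes the perturbation larger than the noise, and hence more visible. There is also a tension with non-replicability, since a trigger that tolerates noise is surrounded by other triggers. We therefore ask:

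\begin{quote}\centering
\emph{Can an undetectable backdoor survive noise much larger than its own perturbation,\\ and how much non-replicability must it give up to do so?}
\end{quote}

\paragraph{Our Contribution} We answer the first question positively for the pipeline of \cite{KKO}, and we answer the second with matching upper and lower bounds.

\subsection{Our Results}

Inputs lie in $[0,1]^n$. We measure lengths per coordinate, so a vector of size $\gamma$ has Euclidean norm $\gamma\sqrt n$. The honest vendor trains a network $f$ by any method, converts it to a Boolean circuit, applies indistinguishability obfuscation (iO), and converts the result back to a network. A \emph{trigger} is an input on which the delivered network differs from $f$ by more than the rounding error of these conversions.

\begin{definition}[Informal, see Definitions \ref{def:robust} and \ref{def:nonrep}]
A backdoor is \emph{$\sigma$-robust} if an activated input still produces the attacker's chosen output after Gaussian noise of any size up to $\sigma$ is added. It is \emph{$\rho$-non-replicable} if each activated input comes with a ball of radius $\rho$, and no efficient observer of the model and of activated inputs can find a trigger outside these balls.
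\end{definition}

For a perturbation size $\gamma\le\sigma$, put
\begin{equation}\label{eq:rho}
\rs=\frac{\sigma^2+\gamma^2}{2\gamma}.
\end{equation}

\begin{theorem}[Informal, see Theorem \ref{thm:main}]
Assume that one-way functions and iO exist. There is an absolute constant $\kappa>0$ such that, for every fixed $\eps>0$ and all $n^{-\kappa}\sigma\le\gamma\le\sigma$, every honest obfuscated pipeline admits a backdoor with perturbation size $\gamma$ that is white-box undetectable, $\sigma$-robust and $(1+\eps)\rs$-non-replicable.
\end{theorem}

\begin{theorem}[Informal, see Theorem \ref{thm:lower}]
Let $\gamma\ge n^{-1/2+\Omega(1)}\sigma$ and let $\rs$ be small compared with the domain. Then no $\sigma$-robust attack with perturbation size $\gamma$ is $(1-\eps)\rs$-non-replicable for all models. This holds unconditionally, even for detectable backdoors, and even if the observer has only one example and black-box access.
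\end{theorem}

For instance, a perturbation ten times smaller than the noise can defeat smoothing, and the best possible replication radius is then $5.05\sigma$. Taking $\gamma=\sigma$ very small gives the guarantees of \cite{KKO} (Remark \ref{rem:recover}). Table \ref{tab} compares the results.

\begin{table}[ht]\centering\small
\begin{tabular}{c|c|c|c|c}
 & Training & Undetectability & Non-Replicability & Noise Guarantee\\\hline
\cite{GKVZ} & Arbitrary & Black-box & Yes & None\\
\cite{GKVZ} & Random features & White-box & No & None\\
\cite{KKO} & Obfuscated & White-box & Yes & None\\
This work & Obfuscated & White-box & Yes, optimal radius & Up to $n^{\kappa}\gamma$
\end{tabular}
\caption{Comparison with earlier backdoors.}\label{tab}
\end{table}

\paragraph{Potential Defenses} Changing the noise distribution does not help the defender. A variant of the attack survives every additive noise of size at most $\sigma$ that is chosen independently of the attacker's randomness (Section \ref{sec:def}).

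\paragraph{Conclusion \& Open Questions} Equation \eqref{eq:rho} is the exact trade-off between perturbation, noise and replication for $\gamma/\sigma\ge n^{-\kappa}$. Our $\kappa$ is small and we have not optimized it. Whether $\rs$ can be attained in polynomial time for ratios down to $n^{-1/2+\Omega(1)}$ is open, as is the analogous trade-off for language models under edits. Like that of \cite{KKO}, our construction is theoretical.

\subsection{Related Work}

\paragraph{Comparison with \cite{KKO}} We take from \cite{KKO} the pipeline and the way of hiding a branch of the circuit behind a pseudorandom generator, a technique of Sahai and Waters \cite{SW}. The use of signatures for non-replicability is from \cite{GKVZ}. We replace the trigger, and the lower bound has no counterpart in either paper. Our definition of non-replicability differs from theirs, for a reason explained in Section \ref{sec:nonrep}.

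\paragraph{Other backdoors} Recent work has concentrated on avoiding obfuscation. Bogdanov, Rosen and Vafa \cite{BRV} give statistically undetectable backdoors that create collisions in networks with a frozen Gaussian first layer. Choudhary et al.\ \cite{Cho} and Eggen et al.\ \cite{Egg} target practical classifiers. We know of no backdoor that is proved to be at once undetectable, non-replicable and tolerant of noise larger than its perturbation. Goldwasser, Shafer, Vafa and Vaikuntanathan \cite{GSVV} note that smoothing fails against an attacker who corrupts the neighborhood of a target fixed in advance. Our attacker chooses its targets after the model is delivered.

\paragraph{Authentication and watermarking} The closest work to our trigger is that of Martinian, Wornell and Chen \cite{MWC}. They authenticate an i.i.d.\ signal by moving it part of the way toward a codeword, following Costa \cite{Cos}, and they discuss public-key variants. The geometry of our trigger is theirs. Their coding theorem uses exponentially large random codebooks, and their converse concerns decoders that must reconstruct the signal. We need polynomial time on every input, and a converse for arbitrary sets of triggers. Our implementation uses polar codes \cite{Ari} in the manner of \cite{KU,LYLW}. Lin, Shahabi and Song \cite{LSS} define unforgeability up to a distance and achieve it for text in the Hamming metric. Fairoze et al.\ \cite{Fai} reduce a similar goal for images to adversarially robust embeddings.

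\paragraph{Random walks} Oracle-guided random walks have been used to remove watermarks, under a mixing assumption \cite{Zha}. Our walk stays among the triggers and need not mix. Its analysis rests on the decrease of free energy along a diffusion \cite{JKO}. The idea of using this decrease to reason about slowly mixing chains appears in \cite{LMRRW}.

\section{Preliminaries}

Asymptotics are as $n\to\infty$, and $\negl$ means $n^{-\omega(1)}$. An event is \emph{overwhelmingly likely} if it has probability $1-\negl$. We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and
\[\Ball(u,\rho)=\{y:\|y-u\|\le\rho\sqrt n\}.\]
The sizes of networks, the precision $k$, and the bit lengths of $\sigma$, $\gamma$ and all inputs to algorithms are bounded by an arbitrary fixed polynomial in $n$. In particular, $\sigma$ may be exponentially small. Throughout, $\eps\in(0,1/2]$ is a fixed rational.

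\subsection{Cryptography}

Adversaries are circuits of polynomial size. An \emph{indistinguishability obfuscator} $\iO$ \cite{BGI} is an efficient randomized map on circuits that preserves the function computed, and whose outputs on two equivalent circuits of equal size are computationally indistinguishable.

One-way functions give pseudorandom generators of any polynomial stretch \cite{HILL}. They also give signature schemes $(\alg{Gen},\alg{Sign},\alg{Verify})$ that are existentially unforgeable under chosen-message attack, with signature length a fixed polynomial in the security parameter $\lambda$ regardless of the message length \cite{Rom}, \cite[Section 6.4]{Gol}. We take $\lambda=\lfloor n^{\delta_0}\rfloor$, with a constant $\delta_0>0$ so small that a signature and $2\lambda$ further bits fit into $\sqrt n$ bits.

\subsection{The Honest Obfuscated Pipeline}

Call the $k$-bit binary fractions in $[0,1)^n$ \emph{grid points}. For $y\in[0,1]^n$ and $0\le j\le 2n$, let $y^{(j)}$ be the largest grid point that is coordinatewise at most $y+\frac{j}{4n}2^{-k}(1,\dots,1)$. Then $\|y^{(j)}-y\|_\infty\le2^{-k}$.

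The compiler from circuits to networks in \cite{KKO} follows \cite{FGHS}. Its guarantee is stated there for circuits that vary slowly. We need the following form, which holds for all circuits and is proved in Appendix \ref{app:net}.

\begin{lemma}[Boolean to ANN]\label{lem:net}
From a circuit $C$ mapping grid points to binary fractions one can compute in polynomial time a ReLU network $\alg{Net}(C)$ such that, for every $y\in[0,1]^n$,
\[\min_jC(y^{(j)})\le \alg{Net}(C)(y)\le\max_jC(y^{(j)}).\]
\end{lemma}

Let $f:[0,1]^n\to[0,1]$ be a trained ReLU network that is $L$-Lipschitz for $\|\cdot\|_\infty$. It classifies by comparing its output with $1/2$. Let $C_f$ evaluate $f$ on grid points to within $2^{-k}$. As always with iO, circuits are padded to a public, sufficiently large polynomial size. The honest pipeline of \cite{KKO} outputs $\widetilde f=\alg{Net}(\iO(C_f))$. By Lemma \ref{lem:net}, $|\widetilde f-f|\le(L+1)2^{-k}$ on the cube.

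\subsection{Planting and Detecting Backdoors}

An \emph{attack} is a pair of probabilistic polynomial-time algorithms. $\alg{Backdoor}(f)$ outputs a network $f'$ and a key $\alg{bk}$. Given an input $x$ and a target $c\in[0,1)$ with $\lambda$ bits, $\alg{Activate}(x,c,\alg{bk})$ outputs a perturbed input $x'$ and a \emph{center} $u\in\R^n$. The center serves only to define non-replicability. The attack is \emph{white-box undetectable} if the descriptions of $f'$ and $\widetilde f$ are computationally indistinguishable, even given $f$.

To keep noisy inputs inside the domain, we use the backdoor set $B_\sigma=[2\sigma\log n,\,1-2\sigma\log n]^n$.

\begin{definition}[Robustness]\label{def:robust}
An attack is \emph{$\sigma$-robust} if it is overwhelmingly likely that $(f',\alg{bk})$ has the following property. For all $x\in B_\sigma$, all $c$ and all $\sigma'\in[0,\sigma]$,
\[\Pr\big[x'+\sigma'Z\in[0,1]^n\text{ and }f'(x'+\sigma'Z)=c\big]\ge1-\negl,\]
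where the probability is over $Z$ and the coins of $\alg{Activate}$.
\end{definition}

\subsection{Non-Replicability}\label{sec:nonrep}

A point $y\in[0,1]^n$ is a \emph{trigger} if $|f'(y)-f(y)|>(L+1)2^{-k}$. The honest model has no triggers.

\begin{definition}[Non-Replicability]\label{def:nonrep}
An adversary receives $f$ and $f'$, makes adaptive queries to $\alg{Activate}(\cdot,\cdot,\alg{bk})$ with answers $(x_i',u_i)$, and outputs a list of points. It wins if the list contains a trigger outside $\bigcup_i\Ball(u_i,\rho)$. The attack is \emph{$\rho$-non-replicable} if every adversary wins with negligible probability.
\end{definition}

The definition in \cite{GKVZ,KKO} counts every point other than the $x'_i$ as new. On real inputs some radius is unavoidable: networks are continuous, so all points close enough to a trigger are triggers. In the construction of \cite{KKO}, the role of the ball is played by the cell of inputs that share the signed most significant bits. Those papers also discount natural adversarial examples of $f$ by comparison with an ideal adversary. We discount them through the definition of a trigger, which gives an unforgeability game like that of \cite{LSS}.

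\section{Overview of Our Approach and Technical Tools}

A signature must be attached to something that the network can recover exactly from the noisy input. When $\gamma\ll\sigma$, the leading bits of $x$ do not qualify. We sign instead a codeword $u$ at distance $D$ from $x$, and move $x$ a distance $\gamma$ toward it. The noise is nearly orthogonal to $x-u$, so the noisy input is at distance $\sqrt{(D-\gamma)^2+\sigma^2}$ from $u$. An ideal code that covers space at radius $D$ can also be decoded at radius $D$. We thus need $(D-\gamma)^2+\sigma^2\le D^2$, which is the condition $D\ge\rs$.

The first tool makes this picture rigorous and efficient. The second hides the decoder in the circuit. The third shows that no other geometry does better.

\subsection{Tool \#1: Embedding a Message Together with a Center}

The scheme has four polynomial-time algorithms. $\alg{Setup}$ samples public parameters, which the others receive. $\alg{Center}(x)$ is randomized and outputs a point $u$ and a state. $\alg{Embed}$ maps the state and a message $m\in\{0,1\}^{\lfloor\sqrt n\rfloor}$ to a point $x'$. $\alg{Extract}(y)$ deterministically outputs a message and a list of points. Since $u$ is fixed before $m$, the message can contain a signature of $u$.

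\begin{theorem}[Embedding]\label{thm:embed}
Assume that one-way functions exist. There are an absolute constant $\kappa>0$ and such a scheme for all $n^{-\kappa}\sigma\le\gamma\le\sigma$, whose public parameters are overwhelmingly likely to have the following property. For every $x\in\mathbb Q^n$ and $\sigma'\in[0,\sigma]$, it is overwhelmingly likely over $Z$ and the coins of $\alg{Center}$ that, for all $m$:
\begin{enumerate}
\item[(a)] $\|x'-x\|\le\gamma\sqrt n$ and $\|x'-x\|_\infty\le\gamma\log n$.
\item[(b)] If $\|y-(x'+\sigma'Z)\|_\infty\le2^{-4\lambda}\gamma$, then $y\in\Ball(u,(1+\eps/2)\rs)$, and $\alg{Extract}(y)$ returns $m$ and a list containing $u$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:embed}. We arrange that the noisy input and the original input have essentially the same joint law with $u$. A single polar code then serves both to choose $u$ and to decode it. The few bits that fail to polarize are stored, along with $m$, in a subspace of low dimension.

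\subsection{Tool \#2: Hiding the Decoder in the Circuit}

Fix the public parameters, a verification key $pk$ and a generator $\alg{PRG}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. For $r\in\{0,1\}^{2\lambda}$, let $C_r$ be the following circuit. On a grid point $y$, it runs $\alg{Extract}(y)$ and parses the message as $(s,c,\mathit{sig})$. It outputs $c$ if $\alg{PRG}(s)=r$ and some $u$ in the list satisfies
\begin{equation}\label{eq:test}
\alg{Verify}(pk,(u,c),\mathit{sig})=1\quad\text{and}\quad y\in\Ball(u,(1+\eps/2)\rs).
\end{equation}
Otherwise it outputs $C_f(y)$. The next lemma follows by the hybrid argument of \cite{KKO}, which we recall in Appendix \ref{app:main}.

\begin{lemma}[Hiding]\label{lem:hide}
For uniform $s^*$, the circuits $\iO(C_{\alg{PRG}(s^*)})$ and $\iO(C_f)$ are computationally indistinguishable.
\end{lemma}

\subsection{Tool \#3: A Random Walk that Escapes Every Small Ball}

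\begin{theorem}[Escape]\label{thm:escape}
Fix $\delta>0$ and $a\ge1$. Let $n$ be large, $n^{-1/2+\delta}\sigma\le\gamma\le\sigma$, $x_0\in\R^n$, $R=1600\rs/\eps$ and $\mu=\cN(x_0,R^2I)$. There is a randomized algorithm $\alg{Walk}$ that, given a point $x'$ and a membership oracle for a measurable set $\cS\subseteq\R^n$, uses $\poly(n)$ queries and arithmetic operations and outputs a list of points of $\cS$. For every $\cS$, all $x$ outside a set of $\mu$-measure $2\exp(-\eps n\gamma^2/(200\sigma^2))$ have the following property. Whenever
\[\|x'-x\|\le\gamma(\sqrt n+1)\quad\text{and}\quad\Pr[x'+\sigma Z\in\cS]>n^{-a},\]
and for every $u\in\R^n$, the list $\alg{Walk}^{\cS}(x')$ contains a point outside $\Ball(u,(1-\eps)\rs)$ with probability at least $1/n$.
\end{theorem}

The proof is in Appendix \ref{app:escape}. Here is the idea. The algorithm spends part of the noise at once. Because $x'$ is close to a random $x$, the resulting point has small relative entropy with respect to $\mu$. It spends the rest gradually, while running a fast Langevin diffusion whose drift keeps the remaining noise likely to land in $\cS$. If the walk stays in a small ball, the drift must be strong. A strong drift uses up relative entropy, and there is too little of it when the radius is below $\rs$.

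\section{Our Main Results}\label{sec:main}

\subsection{Planting a Backdoor that Survives Noise}

The attack proceeds as follows.
\begin{enumerate}
\item \textbf{Sample the keys.} Run $\alg{Setup}$, draw $(sk,pk)\gets\alg{Gen}(1^\lambda)$ and a uniform $s^*\in\{0,1\}^\lambda$. The key $\alg{bk}$ consists of $sk$, $s^*$ and the public parameters.
\item \textbf{Plant and obfuscate.} Output $f'=\alg{Net}(\iO(C_{\alg{PRG}(s^*)}))$.
\item \textbf{Activate.} Given $(x,c)$, obtain $u$ from $\alg{Center}(x)$, embed $(s^*,c,\alg{Sign}(sk,(u,c)))$ to get $x'$, and return $(x',u)$. If a bound in Theorem \ref{thm:embed}(a) fails, return $(x,u)$ instead.
\end{enumerate}

\begin{theorem}[Robust Backdoor for Obfuscated ANNs]\label{thm:main}
Assume that one-way functions and iO exist. Let $n^{-\kappa}\sigma\le\gamma\le\sigma$ and $k\ge5\lambda+\log_2(1/\gamma)$. For every trained network $f$, the attack above runs in polynomial time, and:
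\begin{enumerate}
\item It is white-box undetectable.
\item Always $\|x'-x\|\le\gamma\sqrt n$ and $\|x'-x\|_\infty\le\gamma\log n$.
\item It is $\sigma$-robust.
\item It is $(1+\eps)\rs$-non-replicable.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:recover}
Given an accuracy $\eps'\in(0,1)$, take $\gamma=\sigma=\eps'/n$, and move $x$ to the nearest point of $B_\sigma$ before activating. Every $x\in[0,1]^n$ is then perturbed by at most $\eps'$ in $\ell_\infty$, the output $f'(x')$ is overwhelmingly likely to equal $c$, and the balls have Euclidean radius at most $\eps'$. These are the guarantees of the main theorem of \cite{KKO}, with non-replicability as in Definition \ref{def:nonrep}. Unlike that theorem, ours ties the security parameter to a power of the dimension.
\end{remark}

\subsection{Optimality of the Replication Radius}

The lower bound applies to any model that confidently assigns one class on some ball of radius $O(\rs)$.

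\begin{theorem}[Replicating a Robust Backdoor]\label{thm:lower}
Fix $\delta>0$ and $a\ge1$. Let $n^{-1/2+\delta}\sigma\le\gamma\le\sigma$, $\rs\le1/(8\log n)$, $(L+1)2^{-k}\le1/12$ and $R=3200\rs/\eps$. Suppose that $f\le1/4$ on $[0,1]^n\cap\Ball(x_0,3R)$ for a given $x_0\in[1/3,2/3]^n$.

For every attack with $\|x'-x\|\le\gamma\sqrt n$, there is a polynomial-time adversary that makes one activation query $(x,3/4)$ with $x\in B_\sigma$, and uses $f'$ only as a black box, such that the following is overwhelmingly likely. If the answer $(x',u)$ satisfies
\begin{equation}\label{eq:weak}
\Pr_Z\big[x'+\sigma Z\in[0,1]^n\text{ and }f'(x'+\sigma Z)>1/2\big]\ge n^{-a},
\end{equation}
then the adversary outputs a trigger outside $\Ball(u,(1-\eps)\rs)$. In particular, no such attack is both $\sigma$-robust and $(1-\eps)\rs$-non-replicable.
\end{theorem}

Thus the radius cannot be improved even by letting the trigger survive with only inverse polynomial probability. Some upper bound on $\rs$ is necessary, since one ball of radius $1/2$ contains the whole cube. Both theorems are proved in Appendix \ref{app:main}.

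\section{Defenses that Use Other Noise}\label{sec:def}

A defender might try uniform, Laplace or sparse noise, or noise shaped by the original input. A secret rotation reduces all of these to the Gaussian case.

\begin{proposition}\label{prop:any}
Under the hypotheses of Theorem \ref{thm:main}, with $\kappa/2$ in place of $\kappa$, there is an attack that satisfies Items 1, 2 and 4 and the following. For all fixed $x\in B_\sigma$, $c$ and $\xi\in\R^n$ with $\|\xi\|\le\sigma\sqrt n$,
\[\Pr\big[x'+\xi\in[0,1]^n\text{ and }f'(x'+\xi)\ne c\big]\le\negl,\]
where the probability is over $\alg{Backdoor}$ and $\alg{Activate}$.
\end{proposition}

The proof is in Appendix \ref{app:main}. We make no claim about defenses whose modification depends on $x'$ or on the model, such as compression or a search for nearby points with a different label.

\appendix

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

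Let $w=2^{-k}/(8n)$. For each coordinate $z$ of each of the $2n+1$ shifted copies of $y$, compute
\[t_i=\min\Big\{1,\max\Big\{0,\tfrac1w\Big(z-2^{-i}-\sum_{i'<i}2^{-i'}t_{i'}\Big)\Big\}\Big\},\qquad i=1,\dots,k.\]
By induction on $i$, these are the bits of the corresponding coordinate of $y^{(j)}$, unless $z\in2^{-k}\mathbb Z+[0,w)$. Any two shifts differ by between $2w$ and $2^{-k-1}$, so each coordinate is exceptional for at most one $j$. Hence at least $n+1$ copies are read correctly.

Evaluate $C$ on every copy, using $\min$, $\max$ and $t\mapsto1-t$ as gates, and output the median of the $2n+1$ values through a sorting network. The median lies between the least and the greatest correct value. All these operations can be written with ReLUs.\qed

\section{Proof of Theorem \ref{thm:embed}}\label{app:embed}

\subsection{Polarization}

A \emph{binary source} is a pair $(A;O)$ of a random bit and an observation from a finite set. Its Bhattacharyya parameter is $z=\E\,2\sqrt{p(1-p)}$, where $p=\Pr[A=1\mid O]$. Two independent copies give the \emph{minus} source $(A_1\oplus A_2;O_1,O_2)$ and the \emph{plus} source $(A_2;O_1,O_2,A_1\oplus A_2)$.

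For $N=2^t$, Ar{\i}kan's transform \cite{Ari} is an explicit invertible linear map $(A_1,\dots,A_N)\mapsto(V_1,\dots,V_N)$. For independent copies $(A_i;O_i)$, the $N$ sources $(V_j;O_1,\dots,O_N,V_{<j})$ are, up to relabeling of observations, those obtained from $(A;O)$ by the $N$ sequences of $t$ signs. If $p$ is an efficiently computable rational, the same recursion computes their posteriors exactly in polynomial time.

The next lemma is a version of results in \cite{GX,HAU}. We include a proof because our sources depend on $n$, so the constants must be uniform.

\begin{lemma}\label{lem:polar}
There is an absolute $c_0\in(0,1/2]$ with the following property. Given an efficiently samplable binary source with efficiently computable posterior, and a large $N=2^t$, a randomized polynomial-time algorithm finds with probability $1-2^{-N}$ a partition $[N]=F\cup I\cup H$ such that $|H|\le N^{1-c_0}$, and the parameters $z_j$ of the transformed sources satisfy $z_j\le2^{-N^{c_0}}$ on $I$ and $1-z_j^2\le2^{-N^{c_0}}$ on $F$.
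\end{lemma}

\begin{proof}
Writing $z=2\sum_o\sqrt{\Pr[0,o]\Pr[1,o]}$ shows that $z^+=z^2$. Let $\zeta_1,\zeta_2$ be the values of $2\sqrt{p(1-p)}$ for the two copies. The bias $1-2p$ is multiplicative under $\oplus$, so $z^-=\E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2}$. The integrand is convex in each variable. Interpolating from the corners of $[0,1]^2$, and applying Jensen's inequality, give respectively
\begin{equation}\label{eq:z}
z^-\le2z-z^2,\qquad 1-(z^-)^2\le(1-z^2)^2.
\end{equation}
In particular $z^-\ge z$, and so $1-z^-\le(1-z)(1-z^2)$. For $\phi(z)=\sqrt{z(1-z)}$ we obtain
\[\frac{\phi(z^+)+\phi(z^-)}2\le\phi(z)\cdot\frac{\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}}2.\]
By Cauchy--Schwarz the last factor is at most $\sqrt{1-z^2(1-z)/2}$, and it equals $1/\sqrt2$ at both endpoints. By compactness it is at most some absolute $\theta<1$ on $[0,1]$.

Split each sign sequence into a prefix of length $t_1$ and a suffix of length $t_2=\lfloor\beta t\rfloor$, and put $\nu=2^{-t_2-4}$. Estimate the parameter of every prefix to within $\nu$ by sampling. Call the prefix \emph{low} if the estimate is at most $2\nu$, and \emph{high} if it is at least $1-2\nu$. Every other prefix has $\phi\ge\sqrt{\nu/2}$. By Markov's inequality these form a fraction at most $\theta^{t_1}\sqrt{2/\nu}$, which is $N^{-\Omega(1)}$ for a small absolute $\beta>0$. Call a suffix \emph{balanced} if each sign occurs at least $t_2/3$ times. All but a fraction $2e^{-t_2/18}$ of the suffixes are balanced. Let $I$ (respectively $F$) consist of the sequences with a low (respectively high) prefix and a balanced suffix.

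Along the suffix, follow $\omega=z$ for a low prefix and $\omega=1-z^2$ for a high one. Initially $\omega\le6\nu\le2^{-t_2-1}$. By $z^+=z^2$ and \eqref{eq:z}, one sign replaces $\omega$ by at most $2\omega$, and the other by at most $\omega^2$. Let $\omega_i$ be the value after $i$ steps. Then $2^{t_2-i}\omega_i$ starts at most $1/2$, never increases, and drops to at most its square at least $t_2/3$ times. It ends at most $2^{-2^{t_2/3}}$.
\end{proof}

\subsection{The Scheme}

\paragraph{Parameters} Put $\gamma_0=\gamma/(1+\eps/4)$, $D=(\sigma^2+\gamma_0^2)/(2\gamma_0)$ and $\alpha=\gamma_0/D$. Then $D\le(1+\eps/4)\rs$ and
\begin{equation}\label{eq:match}
(1-\alpha)^2D^2+\sigma^2=D^2.
\end{equation}
Let $\kappa=c_0/3$, and choose the unit of length so that $D=n$. Then $1\le\gamma_0\le\gamma\le\sigma\le n$. Let $q\in[n^2,2n^2)$ and $N\in[n,2n)$ be powers of two. Write $[t]$ for $t$ rounded down to $2^{-\lambda}\mathbb Z$. Let $\mathbb G=2^{-\lambda}\mathbb Z/q\mathbb Z$, with representatives in $[-q/2,q/2)$.

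\paragraph{The source} For $e\in\mathbb G$, let $W(e)$ be an efficiently computable positive integer within $2$ of $2^{2\lambda}\exp(-e^2/2D^2)$. Draw $O$ uniformly from $\mathbb G$, draw $A\in\mathbb Z_q$ with probability proportional to $W(O-A)$, and put $e=O-A$.

By Poisson summation and the Gaussian tail bound, $\sum_aW(o-a)=2^{2\lambda}\sqrt{2\pi}D(1\pm\negl)$ for every $o$. So each pair $(a,e)$ has probability $q^{-1}2^{-\lambda}(\varphi(e)\pm2^{-2\lambda})(1\pm\negl)$, where $\varphi$ is the density of $\cN(0,D^2)$. Summing the errors shows that, up to negligible statistical distance,
\begin{equation}\label{eq:source}
A\text{ is uniform and }e=[E],\text{ with }E\sim\cN(0,D^2)\text{ independent of }A.
\end{equation}

\paragraph{Setup} Take $N$ independent copies $(\mathbf A,\mathbf O)$ of the source. Each of the $\log_2q$ bits of $A$ is a binary source, whose observation is $O$ together with the earlier bits. Apply the transform and Lemma \ref{lem:polar} to each of them, and concatenate the results in order. This gives a bijection $\mathbf A\leftrightarrow V\in\{0,1\}^{N\log_2q}$ and a partition $F\cup I\cup H$ of the indices, with $|H|\le N^{1-c_0}\log_2q$. The partition is the public parameter, and we assume from now on that its construction succeeded.

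Let $p_j=\Pr[V_j=1\mid\mathbf O,V_{<j}]$. We have $\E\min(p_j,1-p_j)\le z_j$, and $\E|p_j-\frac12|\le\frac12\sqrt{1-z_j^2}$ by Jensen's inequality. Hence
\begin{equation}\label{eq:pol}
\sum_{j\in F}\E\big|p_j-\tfrac12\big|+\sum_{j\in I}\E\min(p_j,1-p_j)=\negl.
\end{equation}
Let $\alg{Dec}(\mathbf O,V_F,V_H)$ fill in the bits in $I$ in order, each with its more likely value, and invert the transform. By \eqref{eq:pol}, it is overwhelmingly likely to return $\mathbf A$.

\paragraph{Coordinates} Put $\ell=\lambda+|H|+\lfloor\sqrt n\rfloor$ and $\Delta=4\sigma\lceil\log n\rceil$. The choice of $\kappa$ gives
\begin{equation}\label{eq:side}
\ell\Delta^2=o(n\gamma^2).
\end{equation}
Let $b$ be the largest power of $4$ with $b\ell\le n$. Apply the normalized Hadamard matrix, which is rational and orthogonal, to $\ell$ disjoint blocks of $b$ coordinates. The algorithms work in this new basis. The first coordinate of each block is a \emph{side} coordinate, and the other $n-\ell$ coordinates are \emph{main} coordinates. We pad the main coordinates to length $N$ with \emph{dummy} coordinates on which $x_i=0$.

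\paragraph{Center} Draw a seed $w\in\{0,1\}^\lambda$. Expand it pseudorandomly into a vector $d\in\mathbb G^N$, the bits $V_F$, and a standard Gaussian vector $Z'$ given to $4\lambda$ bits. Set $O_i=[x_i]+d_i$. Going through the indices in order, draw each $V_j$ with $j\notin F$ as a Bernoulli variable of mean $p_j$. Invert the transform to get $\mathbf A$, and let $e_i=O_i-A_i$. Define
\[u_i=[x_i]-e_i\ \ \text{(main)},\qquad u_i=2\Delta\lfloor x_i/2\Delta\rfloor\ \ \text{(side)}.\]
On main coordinates, $u_i\in2^{-\lambda}\mathbb Z$ and $u_i+d_i\equiv A_i\pmod q$.

\paragraph{Embed} Index the $\ell$ bits $\pi_i$ of $(w,V_H,m)$ by the side coordinates, and define
\[x'_i=u_i+(1-\alpha)e_i\ \ \text{(main)},\qquad x_i'=u_i+\Delta\pi_i\ \ \text{(side)}.\]

\paragraph{Extract} Round each side coordinate of $y$ to the nearest multiple of $\Delta$, and read off $\pi_i$ and $u_i$. This yields $m$, $V_H$ and $w$, hence also $d$, $V_F$ and $Z'$. Then for each $j\in\{0,\dots,n\}$ put
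\[O_i'=\big[y_i+\sigma\sqrt{j/n}\,Z_i'\big]+d_i\ \ \text{(main)},\qquad O'_i=d_i\ \ \text{(dummy)},\]
computing the added term to within $2^{-3\lambda}$. Let $\mathbf A'=\alg{Dec}(\mathbf O',V_F,V_H)$. On each main coordinate, take the number congruent to $A'_i-d_i$ modulo $q$ that is closest to $y_i$. Together with the side coordinates $u_i$, this is the $j$-th point of the list.

\subsection{Analysis}

Suppose first that $d$, $V_F$ and $Z'$ are truly random and are handed to $\alg{Extract}$. Then $\mathbf O$ is uniform. Drawing the bits in $F$ from $p_j$ as well changes the law of $(\mathbf O,V)$ by at most the first sum in \eqref{eq:pol}, by coupling the bits one at a time. So we may assume that the pairs $(A_i,e_i)$ are independent and distributed as in \eqref{eq:source}. They are independent of $Z$ and $Z'$. Each estimate below is overwhelmingly likely to hold.

\paragraph{Perturbation} On main coordinates, $x_i'-x_i=-\alpha E_i\pm2^{-\lambda}$, and $\alpha E_i\sim\cN(0,\gamma_0^2)$. This part of $x'-x$ has norm at most $(1+o(1))\gamma_0\sqrt n$. In the original basis its entries are, up to negligible error, Gaussians of variance at most $\gamma_0^2$, so they are bounded by $\frac12\gamma\log n$.

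On side coordinates, $|x_i'-x_i|\le2\Delta$ for every $m$. By \eqref{eq:side}, this part has norm $o(\gamma\sqrt n)$, and its entries in the original basis are at most $2\Delta/\sqrt b\le4\Delta\sqrt{\ell/n}=o(\gamma)$. This proves (a).

\paragraph{Distance to the center} Let $y$ be as in (b). In the new basis, it differs from $x'+\sigma'Z$ by at most $2^{-3\lambda}$ per coordinate. Since $\|\sigma'Z\|_\infty\le\Delta/4$, the side coordinates are read correctly, and they contribute at most $2\Delta\sqrt\ell=o(D\sqrt n)$ to $\|y-u\|$. On main coordinates,
\[y_i-u_i=(1-\alpha)E_i+\sigma'Z_i\pm2^{1-\lambda},\]
and the Gaussian part has variance at most $D^2$ by \eqref{eq:match}. Thus $\|y-u\|\le(1+o(1))D\sqrt n\le(1+\eps/2)\rs\sqrt n$. Also $|y_i-u_i|<q/2$, so the list contains $u$ as soon as $\mathbf A'=\mathbf A$ for some $j$.

\paragraph{Decoding} Choose $j$ such that $s^2=\sigma'^2+j\sigma^2/n$ lies in $[(1-1/n)\sigma^2,\sigma^2]$, and put $\xi=\sigma'Z+\sigma\sqrt{j/n}\,Z'\sim\cN(0,s^2I)$. The algorithm rounds $u_i+(1-\alpha)e_i+\xi_i$ after an error of at most $2^{1-3\lambda}$. The exact value is within $2^{-2\lambda}$ of $2^{-\lambda}\mathbb Z$ with probability $O(2^{-\lambda})$. So, simultaneously for all $y$ as in (b),
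\[O_i'=A_i+[(1-\alpha)e_i+\xi_i]\ \ \text{(main)},\qquad O'_i=O_i\ \ \text{(dummy)}.\]

The density of $\xi$ is at most $(1-1/n)^{-n/2}\le2$ times that of $\cN(0,\sigma^2I)$. It therefore suffices to bound the error probability of $\alg{Dec}$ on this $\mathbf O'$ when $s=\sigma$. Replacing $e_i$ by $E_i$ shifts $\xi_i$ by at most $2^{-\lambda}$, which changes its law negligibly. By \eqref{eq:match}, the variables $(1-\alpha)E_i+\xi_i$ are independent $\cN(0,D^2)$, and they are independent of $\mathbf A$. Comparing with \eqref{eq:source}, the law of $(\mathbf A,\mathbf O')$ is negligibly close to that of $(\mathbf A,\mathbf O)$. Since $V_F$ and $V_H$ are functions of $\mathbf A$, the decoder returns $\mathbf A$. This proves (b).

\paragraph{Pseudorandom expansion} We have used a tail bound on $Z$, the bounds on the main parts of $x'-x$ and $x'+\sigma'Z-u$, the distance from $2^{-\lambda}\mathbb Z$, and the correctness of $\alg{Dec}$. These events do not involve $m$, and they involve $w$ only through its expansion. The inequalities hold with room to spare, so a circuit of polynomial size can test them in finite precision, given $x$, the parameters and an approximation of $\sigma'$ as advice. By security of the generator, applied to the worst advice for each $n$, the events remain overwhelmingly likely when the expansion is pseudorandom.\qed

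\section{Proof of Theorem \ref{thm:escape}}\label{app:escape}

Normalize so that $\sigma=1$ and $x_0=0$. Implicit constants may depend on $\eps,\delta,a$. Note that $n\gamma^2\to\infty$ and $1\le\rs\le\sqrt n$. For fixed $y\in\R^n$ and $w>0$, expanding the square shows that with probability $1-e^{-\Omega(\sqrt n)}$,
\begin{equation}\label{eq:pyth}
\|y+\sqrt wZ\|^2\ge(1-2n^{-1/4})(\|y\|^2+wn).
\end{equation}

If $\gamma>1-\eps/2$, then $(1-\eps)\rs\le1-\eps/2$. In this case $\alg{Walk}$ draws $n^{a+1}$ points $x'+Z$ and outputs those in $\cS$. It is overwhelmingly likely that there is one and, by \eqref{eq:pyth}, that it lies outside the ball.

Assume from now on that $\gamma\le1-\eps/2$, and put
\[s=\frac{1-\gamma^2}2\ge\frac\eps4,\qquad v=\frac{1+\gamma^2}2,\qquad\eta=\frac\eps{100},\qquad T=v-2\eta,\qquad\Lambda=\log\frac vs.\]
Then $s+v=1$ and $2\gamma^2\le\Lambda=O(1)$. Since $v=s+\gamma^2$ and $\rs^2-v=\rs^2s/v$,
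\begin{equation}\label{eq:Lambda}
\log\Big(1+\frac{\gamma^2}s\Big)=\Lambda=\int_0^v\frac{dt}{\rs^2-v+t}.
\end{equation}
The left side will measure the entropy available to the walk, and the right side the entropy needed to confine it.

\subsection{The Algorithm}

\paragraph{Amplification} Let $\psi(y)$ be the probability that at least one of $K$ independent points $y+\sqrt\eta Z_i$ lies in $\cS$. We claim that for a suitable $K=\poly(n)$,
\begin{equation}\label{eq:amp}
\Pr[x'+Z\in\cS]>n^{-a}\quad\Longrightarrow\quad\E\,\psi(x'+\sqrt{1-\eta}\,Z)\ge1-n^{-2}.
\end{equation}
We use reverse hypercontractivity \cite{Bor,MORSS}: if $Z,Z'$ are standard Gaussian vectors with correlation $\varrho\in(0,1)$, then
\[\Pr[Z\in P,\ Z'\in P']\ge\big(\Pr[Z\in P]\Pr[Z'\in P']\big)^{1/(1-\varrho)}\]
for all measurable $P,P'$. Take $\varrho=\sqrt{1-\eta}$, $\theta=n^{-(a+3)/(1-\varrho)}$ and $P'=\cS-x'$. Let $P$ be the set of $z$ with $\Pr[x'+\varrho z+\sqrt\eta Z_1\in\cS]<\theta$. The left side is at most $\theta$, so $\Pr[Z\in P]\le n^{-3}$. With $K=\lceil n/\theta\rceil$ we have $\psi(x'+\varrho z)\ge1-e^{-n}$ for $z\notin P$. This proves \eqref{eq:amp}.

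\paragraph{Probes} For $t\in[0,T]$ let $w_t=v-\eta-t\ge\eta$ and $g(t,y)=\E\,\psi(y+\sqrt{w_t}Z)$. In this appendix $\Delta$ denotes the Laplacian in $y$. We have $\partial_tg+\frac12\Delta g=0$. The derivatives of $g$ of any fixed order are bounded by $\poly(n)$, uniformly in $\cS$.

A \emph{probe} at $(t,y)$ draws $Z,Z_1,\dots,Z_K$ and queries the points $y+\sqrt{w_t}Z+\sqrt\eta Z_i$. It \emph{hits} if one of them is in $\cS$, which happens with probability $g(t,y)$. The vector $\mathbf 1[\text{hit}]\,Z/\sqrt{w_t}$ has mean $\nabla g(t,y)$.

\paragraph{The walk} Define a potential and its gradient by
\[U(t,y)=n^2g(t,y)-\frac{\|y\|^2}{2R^2},\qquad b=\nabla U.\]
Let $M=n$, let $J=\poly(n)$ be chosen below, and put $\tau=T/J$ and $t_j=j\tau$. Start from $Y_0=x'+\sqrt sZ$. At step $j<J$, run $J$ independent probes at $(t_j,Y_j)$. Average them to estimate $\nabla g$, which gives an unbiased estimate $\hat b_j$ of $b_j=b(t_j,Y_j)$. With a fresh standard Gaussian $G_j$, set
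\[Y_{j+1}=Y_j+\tau M\hat b_j+\sqrt{(2M+1)\tau}\,G_j.\]
Output all queried points that lie in $\cS$.

\subsection{Analysis}

Call $(x',u)$ \emph{trapped} if $\Pr[x'+Z\in\cS]>n^{-a}$ and $\alg{Walk}^{\cS}(x')$ outputs a point outside $\Ball(u,(1-\eps)\rs)$ with probability less than $1/n$. Call $x$ \emph{bad} if $\|x\|\le2R\sqrt n$ and some trapped pair has $\|x'-x\|\le\gamma(\sqrt n+1)$. Since $\mu(\|x\|>2R\sqrt n)\le e^{-n/2}$, it suffices to show that the bad points have measure at most $\exp(-\eps n\gamma^2/200)$. Suppose otherwise.

Trapped pairs form an open set, because Gaussian laws are continuous in total variation under shifts and every query has a density. So we can assign to each bad $x$, measurably, the first suitable rational pair. Draw $X$ from $\mu$ conditioned on being bad, let $(X',u)$ be its pair, and run the walk from $X'$. Expectations below include the choice of $X$. We have
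\begin{equation}\label{eq:KLX}
\KL(X\|\mu)\le\eps n\gamma^2/200.
\end{equation}
We derive contradictory bounds on $\mathcal E=\sum_{j<J}\tau\,\E\|b_j\|^2$.

\paragraph{Step 1: Discretization} Let $O^*(\cdot)$ hide a factor $\poly(n)$ that does not depend on $J$ or $\cS$. We choose $J$ so large that $\tau M\le R^2$ and all terms $O^*(\sqrt\tau)$ below are $o(1)$.

Each step multiplies $Y_j$ by $1-\tau M/R^2\in[0,1]$, and adds $\tau Mn^2$ times an average of probe vectors, plus Gaussian noise. Unrolling the recursion shows that every fixed moment of $Y_j$ and $\hat b_j$ is $O^*(1)$. Moreover, $\hat b_j-b_j$ is $O^*(\sqrt\tau)$ in $L^2$, and $Y_{j+1}-Y_j$ is $O^*(\sqrt\tau)$ in $L^3$.

Let $\Phi(t,y)$ be a smooth function, possibly depending on $X$, whose derivatives of orders two and three are $O^*(1)$. Taylor's formula gives
\begin{equation}\label{eq:ito}
\E\,\Phi(t_{j+1},Y_{j+1})-\E\,\Phi(t_j,Y_j)=\tau\,\E\big[\partial_t\Phi+M\langle b,\nabla\Phi\rangle+(M+\tfrac12)\Delta\Phi\big](t_j,Y_j)+O^*(\tau^{3/2}).
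\end{equation}

\paragraph{Step 2: Free energy decreases} Write $h$ for differential entropy, and $\dv b_j$ for $(\dv b)(t_j,Y_j)$. All entropies below are finite, as the variables have bounded densities and finite second moments. Define
\[\mathcal F_j=\KL(Y_j\|\mu)+n^2\,\E[1-g(t_j,Y_j)]=\text{const}-h(Y_j)-\E\,U(t_j,Y_j),\]
and note that $\mathcal F_j\ge0$. Since $\partial_tU+\frac12\Delta U=-n/(2R^2)$, equation \eqref{eq:ito} shows that $\E\,U$ changes in step $j$ by
\begin{equation}\label{eq:dU}
\tau M\,\E\big[\|b_j\|^2+\dv b_j\big]-\frac{\tau n}{2R^2}+O^*(\tau^{3/2}).
\end{equation}

For the entropy, put $\nu=(2M+1)\tau$ and $b_j'=b(t_j,Y_{j+1})$, and use
\[h(Y_{j+1})-h(Y_j)=h(Y_{j+1}\mid Y_j)-h(Y_j\mid Y_{j+1}).\]
Conditioning also on $\hat b_j$ shows that $h(Y_{j+1}\mid Y_j)\ge\frac n2\log(2\pi e\nu)$. We bound $h(Y_j\mid Y_{j+1})$ by the cross-entropy with $\cN(Y_{j+1}+\tau Mb_j',\,\nu I)$:
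\[h(Y_j\mid Y_{j+1})\le\frac n2\log(2\pi\nu)+\frac1{2\nu}\E\big\|\sqrt\nu\,G_j+\tau M(\hat b_j+b'_j)\big\|^2.\]
Here $G_j$ is independent of $\hat b_j$, and Gaussian integration by parts gives $\E\langle G_j,b_j'\rangle=\sqrt\nu\,\E(\dv b)(t_j,Y_{j+1})$. Both $b$ and $\dv b$ are $O^*(1)$-Lipschitz. So by Step 1 the expected square equals
\[\nu n+2\nu\tau M\,\E\dv b_j+4\tau^2M^2\,\E\|b_j\|^2+O^*(\tau^{5/2}),\]
and therefore
\[h(Y_{j+1})-h(Y_j)\ge-\tau M\,\E\dv b_j-\frac{2\tau M^2}{2M+1}\E\|b_j\|^2-O^*(\tau^{3/2}).\]
When we add \eqref{eq:dU}, the divergence terms cancel. Summing over the steps gives, for every $j\le J$,
\begin{equation}\label{eq:free}
\mathcal F_j+\frac M{2M+1}\sum_{i<j}\tau\,\E\|b_i\|^2\le\mathcal F_0+\frac n{2R^2}+o(1).
\end{equation}

\paragraph{Step 3: Free energy is initially small} We have $\E\|X-Y_0\|^2\le n(s+(1+o(1))\gamma^2)$. Gaussians maximize entropy for a given second moment, so by \eqref{eq:Lambda},
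\[h(X)-h(Y_0)=h(X\mid Y_0)-h(Y_0\mid X)\le\frac n2\log\frac{s+(1+o(1))\gamma^2}s\le(1+o(1))\frac{n\Lambda}2.\]
Since $\|X\|\le2R\sqrt n$, we also have $\E\|Y_0\|^2-\E\|X\|^2\le(1+o(1))(4\gamma R+1)n$. Since $s+w_0=1-\eta$, \eqref{eq:amp} gives $n^2\E[1-g(0,Y_0)]\le1$. Now use the identity
\[\KL(Y_0\|\mu)=\KL(X\|\mu)+h(X)-h(Y_0)+\frac{\E\|Y_0\|^2-\E\|X\|^2}{2R^2},\]
together with \eqref{eq:KLX}, $1/R\le\eps\gamma/800$ and $\gamma^2\le\Lambda/2$. The right side of \eqref{eq:free} is at most
\[(1+o(1))\Big(\frac{n\Lambda}2+\frac{\eps n\gamma^2}{200}+\frac{2\gamma n}R+\frac n{R^2}\Big)\le\Big(1+\frac\eps{100}+o(1)\Big)\frac{n\Lambda}2.\]
Consequently,
\begin{equation}\label{eq:upper}
\mathcal E\le(1+\eps/64)\,n\Lambda\qquad\text{and}\qquad\E[1-g(t_j,Y_j)]=O(1/n)\ \text{ for all }j.
\end{equation}

\paragraph{Step 4: The walk is confined} Put $r_t^2=(1-\eps/8)\rs^2-v+t$. Since $\rs^2-v\ge\eps\rs^2/4$, we have $r_t^2\ge\eps/8$.

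Each point of a probe at $(t_j,Y_j)$ is distributed as $Y_j+\sqrt{v-t_j}\,Z$. Suppose that $\|Y_j-u\|^2>nr_{t_j}^2$. By \eqref{eq:pyth}, it is overwhelmingly likely that all $K$ points are at squared distance at least $(1-o(1))(1-\eps/8)\rs^2n$ from $u$, hence outside $\Ball(u,(1-\eps)\rs)$. Then either the probe misses or the algorithm outputs a point outside the ball. As $(X',u)$ is trapped, \eqref{eq:upper} yields for all $j<J$
\begin{equation}\label{eq:conf}
\Pr\big[\|Y_j-u\|^2>nr_{t_j}^2\big]\le\E[1-g(t_j,Y_j)]+\frac1n+\negl=O(1/n).
\end{equation}

\paragraph{Step 5: Confinement requires a strong drift} Let $\mathcal I=\sum_{j<J}\tau/r_{t_j}^2$. We have $r_t^2\le(1-\eps/8)(\rs^2-v+t)$, the integrand in \eqref{eq:Lambda} is decreasing, and $T/v\ge1-4\eta$. Hence
\begin{equation}\label{eq:I}
\mathcal I\ge\frac{1-4\eta}{1-\eps/8}\,\Lambda\ge(1+\eps/16)\Lambda.
\end{equation}

Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(z)=z/2$ for $z\le1$, with $0\le\chi'\le1/2$, and with $\chi'(z)=0$ for $z\ge1+\eps/64$. Let $\Phi(t,y)=n\chi(z)$, where $z=\|y-u\|^2/(nr_t^2)$. Then $\Phi$ and $\partial_t\Phi$ are $O(n)$, and
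\[\|\nabla\Phi\|^2=\frac{4nz\chi'(z)^2}{r_t^2}\le\Big(1+\frac\eps{64}\Big)\frac n{r_t^2},\qquad\Delta\Phi=\frac{2n\chi'(z)+4z\chi''(z)}{r_t^2}\ge\frac{n\mathbf 1[z\le1]-O(1)}{r_t^2}.\]
Sum \eqref{eq:ito} over $j$, divide by $M=n$, and apply \eqref{eq:conf}. Since $n\mathcal I\to\infty$,
\[\sum_{j<J}\tau\,\E\langle-b_j,\nabla\Phi(t_j,Y_j)\rangle\ge(1-O(1/n))\,n\mathcal I-O(1)=(1-o(1))\,n\mathcal I.\]
By Cauchy--Schwarz, the left side is at most $\sqrt{\mathcal E\cdot(1+\eps/64)\,n\mathcal I}$. With \eqref{eq:I} we conclude that
\[\mathcal E\ge(1-o(1))\frac{1+\eps/16}{1+\eps/64}\,n\Lambda\ge(1+\eps/32)\,n\Lambda,\]
which contradicts \eqref{eq:upper}.\qed

\section{Proofs of Lemma \ref{lem:hide} and of Sections \ref{sec:main} and \ref{sec:def}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:hide}}

The circuit $C_r$ is efficiently computable from $r$. By security of $\alg{PRG}$, we may therefore replace $\alg{PRG}(s^*)$ by a uniform $r$. With probability at least $1-2^{-\lambda}$, this $r$ is not in the image of $\alg{PRG}$. Then $C_r$ and $C_f$ compute the same function and have the same padded size, so their obfuscations are indistinguishable.\qed

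\subsection{Proof of Theorem \ref{thm:main}}

All components run in polynomial time. Item 1 follows from Lemma \ref{lem:hide}, because $\alg{Net}$ is efficient. Item 2 holds by construction.

For Item 3, let $x\in B_\sigma$ and $y=x'+\sigma'Z$. It is overwhelmingly likely that the conclusions of Theorem \ref{thm:embed} hold and that $\|\sigma'Z\|_\infty\le\sigma\log n$. Then $y\in[0,1]^n$. Every $y^{(j)}$ is within $2^{-k}\le2^{-4\lambda}\gamma$ of $y$ in $\ell_\infty$. So on each $y^{(j)}$ the circuit recovers $s^*$, $c$, the signature and $u$, passes the test \eqref{eq:test}, and outputs $c$. Lemma \ref{lem:net} gives $f'(y)=c$.

For Item 4, we turn a winning adversary into a forger. Given $pk$ and a signing oracle, the forger samples $s^*$ and the public parameters, builds $f'$, and answers activation queries exactly as $\alg{Activate}$ does. It requests signatures only on the pairs $(u_i,c_i)$.

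Suppose that the adversary's list contains a trigger $y$ outside every $\Ball(u_i,(1+\eps)\rs)$. Each value $C_f(y^{(j)})$ is within $(L+1)2^{-k}$ of $f(y)$. By Lemma \ref{lem:net}, the backdoored circuit must therefore differ from $C_f$ at some $y^{(j)}$. Thus $\alg{Extract}(y^{(j)})$ yields a valid signature on a pair $(u,c)$ with $y^{(j)}\in\Ball(u,(1+\eps/2)\rs)$. Since $2^{-k}\le\eps\rs/2$, we get $y\in\Ball(u,(1+\eps)\rs)$, so $u$ is none of the $u_i$. The forger finds this new signed message by trying every $y$ in the list, every $j$ and every extracted candidate.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

A ReLU network of polynomial size is $2^{\poly(n)}$-Lipschitz. Let $\bar y$ denote $y$ rounded down to polynomially many bits, so finely that $|f'(\bar y)-f'(y)|<1/6$ and $\|\bar y-y\|\le\gamma/n$. Define
\[\cS=\big\{y:\ \bar y\in[0,1]^n\cap\Ball(x_0,3R)\ \text{ and }\ f'(\bar y)>1/3\big\}.\]
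Membership in $\cS$ takes one evaluation of $f'$. If $y\in\cS$, then $f'(\bar y)-f(\bar y)>1/12$, so $\bar y$ is a trigger.

Apply Theorem \ref{thm:escape} with $\eps/2$ and $a+1$. The adversary draws $X\sim\cN(x_0,R^2I)$ and queries $x=\bar X$, giving up if $x\notin B_\sigma$. Since $R=O(1/\log n)$ and $n\gamma^2/\sigma^2\ge n^{2\delta}$, it is overwhelmingly likely that $x\in[1/4,3/4]^n\subseteq B_\sigma$, that $X\in\Ball(x_0,2R)$, and that $X$ avoids the exceptional set of the theorem. The last point uses that $X$ is independent of $f'$.

The answer satisfies $\|x'-X\|\le\gamma(\sqrt n+1)$, so the rounding of $x'+\sigma Z$ is overwhelmingly likely to lie in $\Ball(x_0,3R)$. Hence \eqref{eq:weak} implies $\Pr[x'+\sigma Z\in\cS]>n^{-a-1}$. The adversary runs $\alg{Walk}^{\cS}(x')$ independently $n^2$ times and outputs the roundings of all points found. With probability at least $1-e^{-n}$, one of these points lies outside $\Ball(u,(1-\eps/2)\rs)$. Its rounding is a trigger outside $\Ball(u,(1-\eps)\rs)$.

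It remains to implement $\alg{Walk}$ in finite precision. Given the earlier oracle answers, each query is a linear combination of $x'$, $x_0$ and Gaussian samples, with coefficients bounded by $\poly(n)$. It includes a fresh Gaussian of variance $\Omega(\sigma^2)$. So computing with polynomially many bits produces the same rounded queries, except with exponentially small probability.\qed

\subsection{Proof of Proposition \ref{prop:any}}

Use Theorem \ref{thm:embed} with $\sigma_1=(1+\eps/20)\sigma$, $\gamma_1=\gamma/(1+\eps/20)$ and $\eps/2$. The radius in part (b) is then at most $(1+\eps/4)(1+\eps/20)^3\rs\le(1+\eps/2)\rs$.

Add to the parameters a Haar-random orthogonal matrix $Q$, a shift $t\sim\cN(0,4^\lambda I)$ and a vector $G\sim\cN(0,\frac{\sigma^2}nI)$. Activation runs on $Qx+t$, signs the center in these coordinates, and maps the point and the center back by $z\mapsto Q^\top(z-t)$. As before, it returns $x$ if Item 2 would fail. The circuit applies $\alg{Extract}$ and \eqref{eq:test} to $Qy+t+G$. We store $Q,t,G$ so precisely, and round the input of $\alg{Center}$ so finely, that the errors are far below the tolerance in (b). The rounded input is overwhelmingly likely to equal the rounding of the exact $Qx+t$. Items 1 and 4 follow as before, since $\|G\|\le2\sigma=o(\rs\sqrt n)$ is overwhelmingly likely.

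Fix $x$ and $\xi$. The law of $(Q,Qx+t)$ is within $2^{-\lambda}\sqrt n$ of that of $(Q,t)$, so we may treat the whole embedding as independent of $Q$ and $G$. The perturbation, mapped back, then has a uniformly random direction. It is overwhelmingly likely to satisfy the $\ell_\infty$ bound.

The noise seen by the circuit is $\|\xi\|\Theta+G$, with $\Theta$ uniform on the unit sphere. Let $p(r)$ be the probability that (b) fails when the noise is $r\Theta+G$. Shifting $G$ by at most $\sigma/\sqrt n$ has a likelihood ratio with second moment at most $e$. By Cauchy--Schwarz, $p(r)^2\le e\,p(r')$ whenever $|r-r'|\le\sigma/\sqrt n$.

Take $r=\|\xi\|$ and $r'=r\|Z\|/\sqrt n$. They are this close with probability $\Omega(n^{-1/2})$. The vector $r'\Theta+G$ is Gaussian with variance $(r^2+\sigma^2)/n\le\sigma_1^2$ per coordinate, so $\E\,p(r')=\negl$ by Theorem \ref{thm:embed}. Hence $p(r)^2\le O(\sqrt n)\cdot\negl$.

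Finally, let $y=x'+\xi\in[0,1]^n$. After rotation, the points $y^{(j)}$ differ from $y$ by at most $2^{-k}\sqrt n=o(2^{-4\lambda}\gamma_1)$ per coordinate. So the circuit outputs $c$ on all of them, and Lemma \ref{lem:net} gives $f'(y)=c$.\qed

\end{document}
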